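# A SHORT PROOF OF MODIFIED BIC CONSISTENCY FOR SICA-PENALIZED COX REGRESSION WITH DIVERGING DIMENSIONALITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the theorem of Shi, Jiao, Yan and Cao on the selection consistency of a modified BIC for SICA-penalized Cox regression. We assume regularity conditions of Andersen–Gill type, their conditions on the signal and on the BIC weight, and a sparse $\sqrt{n/d}$-consistent reference estimator. Sparsity is proved directly under explicit tuning conditions. The number of omitted variables is bounded by a multiple of the distance to the true parameter, and one integration along a ray then excludes all wrong models together.

**Keywords:** Cox models; modified BIC; SICA penalty; selection consistency; concavity

**2010 MR Subject Classification:** 62N01; 62N02

## 1 Introduction

In the Cox model [3], a subject with covariates $\mathbf z\in\mathbb R^d$ has hazard $h_0(t)\exp(\beta_0^T\mathbf z)$, where $h_0$ and $\beta_0$ are unknown. Let $T_i$ and $C_i$ be the failure and censoring times of subject $i$. Put $\tilde T_i=\min(T_i,C_i)$, $\delta_i=I(T_i\le C_i)$ and $Y_i(t)=I(\tilde T_i\ge t)$. The log partial likelihood is

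$$l_n(\beta)=\sum_{i=1}^n\delta_i\Big\{\beta^T\mathbf z_i-\log\sum_{j=1}^nY_j(\tilde T_i)e^{\beta^T\mathbf z_j}\Big\}.\tag{1.1}$$

A SICA-penalized log partial likelihood (SPPL) estimator $\hat\beta(\lambda,\tau)$ is a local or global maximizer of

$$Q_n(\beta)=l_n(\beta)-n\sum_{j=1}^dp_{\lambda,\tau}(\beta_j),\qquad p_{\lambda,\tau}(x)=\frac{\lambda(\tau+1)|x|}{|x|+\tau},\tag{1.2}$$

where $\lambda,\tau>0$. The penalty is due to Lv and Fan [11], and its oracle property in the Cox model was studied in [14].

The selected model depends on $(\lambda,\tau)$. Consistent BIC-type rules for choosing tuning parameters were developed in [4, 16, 17] for linear models and in [6] for generalized linear models. Related results for Cox models are due to Luo et al. [10] and to Ni and Cai [12]. Shi et al. [15, Theorem 3] established the consistency of a modified BIC for (1.2) with diverging $d$, and that theorem is our subject.

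The customary proof treats underfitting and overfitting separately; see [6, 15], and [9] for general convex losses. In [15], an underfitted estimator is compared with the unpenalized maximizer, and an overfitted one with its own truncation. This needs a Hessian approximation at points that may be far from $\beta_0$, and a convergence rate for estimators with arbitrary tuning parameters.

In this paper, we compare every vector directly with $\beta_0$. Omitting variables saves a penalty that is at most linear in $\|\beta-\beta_0\|$, and by concavity $l_n$ eventually decreases at a faster linear rate. No case distinction, auxiliary estimator or property of the competing estimators is needed.

The ingredients have precedents. Extending a local bound by concavity is classical [1, 7]. Charging the loss of fit to each omitted variable appears in the analysis of $L_0$ methods [13, 18]. Our sparsity lemma follows the arguments of [5] and [4]. Our contribution is the linear bound (2.7), used together with (2.8) to replace both cases of the usual proof.

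Section 2 states the conditions and proves the theorem. Section 3 proves two routine lemmas, corresponding to facts that [15] takes from [14]. Section 4 contains concluding remarks.

## 2 Modified BIC (MBIC) for SPPL

### 2.1 Methodology

For a weight $k=k_n>0$, the criterion of [15] is

$$\mathrm{MBIC}(\beta)=-2l_n(\beta)+k\,|\mathrm{supp}\,\beta|.\tag{2.1}$$

The pair $(\lambda,\tau)$ is chosen from a set $\Omega$ by minimizing $\mathrm{MBIC}(\lambda,\tau)=\mathrm{MBIC}(\hat\beta(\lambda,\tau))$. Write

$$\mathcal A=\mathrm{supp}\,\beta_0,\quad s=|\mathcal A|\ge1,\quad\rho=\min_{j\in\mathcal A}|\beta_{0j}|,\quad\alpha=\sqrt{d/n},\quad r=\sqrt{k/n}.$$

All of these may depend on $n$. The underfitting and overfitting pairs together form the set

$$\Omega_-\cup\Omega_+=\{(\lambda,\tau)\in\Omega:\mathrm{supp}\,\hat\beta(\lambda,\tau)\ne\mathcal A\}.$$

### 2.2 Theoretical Results

We use the Euclidean norm for vectors and the spectral norm for matrices. Constants do not depend on $n$. For $m=0,1,2$, let

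$$S^{(m)}(\beta,t)=\frac1n\sum_{i=1}^nY_i(t)\mathbf z_i^{\otimes m}e^{\beta^T\mathbf z_i},\qquad\mu_m(t)=ES^{(m)}(\beta_0,t),\qquad v=\frac{\mu_2}{\mu_0}-\Big(\frac{\mu_1}{\mu_0}\Big)^{\otimes2}.$$

We assume the following conditions.

**(A1)** The subjects are i.i.d., $T$ and $C$ are independent given $\mathbf z$, $C\le t_0$, and $\int_0^{t_0}h_0\,dt\le H$ for a constant $H$.

**(A2)** On $[0,t_0]$, the $\mu_m$ are bounded and $\mu_0$ is bounded away from zero. Whenever $\epsilon_n\to0$,
$$\sup_{\|\beta-\beta_0\|\le\epsilon_n,\ t\le t_0}\|S^{(m)}(\beta,t)-\mu_m(t)\|\xrightarrow{p}0,\qquad m=0,1,2.$$

**(A3)** The eigenvalues of $A=\int_0^{t_0}v\mu_0h_0\,dt$ lie in a fixed interval $[a_1,a_2]\subset(0,\infty)$.

**(A4)** $d/k\to0$ and $sk/(n\rho^2)\to0$.

Conditions (A1)–(A3) are the usual ones for Cox regression [1, 2, 8]. In particular, the limit in (A2) follows from the customary assumptions of uniform convergence and equicontinuity near $\beta_0$. Since $s\le d$, (A4) is implied by condition (C8) of [15]. Remark 1 discusses conditions (C1)–(C7).

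**Lemma 1** (Score and curvature) Under (A1)–(A4), $U=l_n'(\beta_0)$ satisfies $\|U\|=O_p(\sqrt{nd})$. There are constants $c_1,c_2>0$ such that, with probability tending to one,

$$c_1nI\preceq-l_n''(\beta)\preceq c_2nI\quad\text{for all }\|\beta-\beta_0\|\le r.\tag{2.2}$$

Also, $l_n$ is always concave on $\mathbb R^d$.

The reference estimator in [15] is, by definition, a local maximizer $\hat\beta^*=\hat\beta(\lambda_n^*,\tau_n^*)$ of (1.2) with

$$\|\hat\beta^*-\beta_0\|=O_p(\alpha).\tag{2.3}$$

**Lemma 2** (Sparsity) Assume (A1)–(A4), let $\hat\beta^*$ be such a local maximizer, and write $p=p_{\lambda_n^*,\tau_n^*}$. Suppose that either

(a) $p'(\alpha)/\alpha\to\infty$, or

(b) $p(\alpha)/\alpha^2\to\infty$, and $\hat\beta^*$ maximizes $Q_n$ over $\mathbb R^d$ or over a closed ball centered at $\beta_0$.

Then

$$P(\mathrm{supp}\,\hat\beta^*\subset\mathcal A)\to1.\tag{2.4}$$

We now come to the main result.

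**Theorem 1** Assume (A1)–(A4). Let $\hat\beta^*$ be any estimator satisfying (2.3) and (2.4), for instance an SPPL estimator as in Lemma 2. Then

$$\inf_{\beta:\ \mathrm{supp}\,\beta\ne\mathcal A}\mathrm{MBIC}(\beta)-\mathrm{MBIC}(\hat\beta^*)\ge k\{1-o_p(1)\}.\tag{2.5}$$

In particular, for any $\Omega$,

$$P\Big[\inf_{(\lambda,\tau)\in\Omega_-\cup\Omega_+}\mathrm{MBIC}(\lambda,\tau)>\mathrm{MBIC}(\hat\beta^*)\Big]\to1.\tag{2.6}$$

**Proof** Put $L=k\sqrt s/\rho$ and $G=\|U\|+L$. By Lemma 1 and (A4), $G^2=o_p(nk)$. We may therefore work on the event, of probability tending to one, on which (2.2) holds and $G\le c_1nr$.

Take any $\beta$ with support $\mathcal S\ne\mathcal A$, and let $w=\|\beta-\beta_0\|$ and $q=|\mathcal A\setminus\mathcal S|$. Then $|\mathcal S|-s=|\mathcal S\triangle\mathcal A|-2q\ge1-2q$, and $q\rho\le\sum_{j\in\mathcal A}|\beta_j-\beta_{0j}|\le\sqrt s\,w$. Hence

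$$k(|\mathcal S|-s)\ge k-2Lw.\tag{2.7}$$

Consider $l_n$ along the ray from $\beta_0$ through $\beta$. Its slope starts at a value at most $\|U\|$. It decreases at rate at least $c_1n$ up to distance $r$, and by concavity it never increases afterwards. Thus

$$l_n(\beta)-l_n(\beta_0)+Lw\le\int_0^w\{G-c_1n\min(x,r)\}\,dx\le\frac{G^2}{2c_1n},\tag{2.8}$$

because the integrand is positive only for $x<G/(c_1n)\le r$. Combining (2.7) and (2.8) gives

$$\mathrm{MBIC}(\beta)-\mathrm{MBIC}(\beta_0)\ge k-\frac{G^2}{c_1n}=k-o_p(k),\tag{2.9}$$

and the right side does not depend on $\beta$.

Finally, let $w^*=\|\hat\beta^*-\beta_0\|$, which is $O_p(\alpha)=o_p(r)$. By (2.4), (2.2) and Taylor's formula, with probability tending to one,

$$\mathrm{MBIC}(\hat\beta^*)-\mathrm{MBIC}(\beta_0)\le2\|U\|w^*+c_2n(w^*)^2=O_p(d)=o_p(k).$$

Subtracting this from (2.9) proves (2.5), and (2.6) follows. $\square$

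**Remark 1** Statement (2.6) is the conclusion of [15, Theorem 3]. That paper refers to the appendix of [14] for its conditions (C1)–(C7) and does not list them. We have not been able to compare our wording with that appendix, so we have written out our conditions in full.

The proof above does not depend on that wording. Besides (A4), it uses only the score and curvature bounds of Lemma 1 and properties (2.3)–(2.4) of the reference estimator. The proof in [15] also draws score and curvature bounds from (C1)–(C7), and (2.3)–(2.4) are its Theorems 1 and 2(i). Thus any tuning condition that makes the reference estimator sparse is covered, whether or not it has the form (a) or (b).

Sparsity cannot be dropped. If $(\lambda_n^*,\tau_n^*)\in\Omega$ and $\hat\beta^*$ contains a false variable, then $\hat\beta^*$ itself competes in the infimum in (2.6).

**Remark 2** Suppose that $(\lambda_n^*,\tau_n^*)\in\Omega$. By (2.6), with probability tending to one, every minimizer of MBIC over $\Omega$ selects exactly $\mathcal A$. By (2.5), this remains true if the other $\hat\beta(\lambda,\tau)$ are arbitrary numerical approximations.

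## 3 Proofs of the Lemmas

### 3.1 Score and Curvature

We use the standard counting process facts [1, Section 2]. Let $N_i(t)=\delta_iI(\tilde T_i\le t)$ and $d\Lambda_i=Y_ie^{\beta_0^T\mathbf z_i}h_0\,dt$. The processes $M_i=N_i-\Lambda_i$ are orthogonal martingales with predictable variations $\Lambda_i$. For predictable $f_i$,

$$E\int f_i\,dN_i=E\int f_i\,d\Lambda_i,\qquad E\Big(\sum_i\int f_i\,dM_i\Big)^2=E\sum_i\int f_i^2\,d\Lambda_i,$$

whenever the respective right sides converge absolutely. All time integrals are over $[0,t_0]$.

**Proof of Lemma 1** Let $\bar{\mathbf z}=S^{(1)}/S^{(0)}$ and $V=S^{(2)}/S^{(0)}-\bar{\mathbf z}^{\otimes2}$ be the weighted mean and covariance of the covariates in the risk set. Both are set to zero if that set is empty. Differentiating (1.1) gives

$$U=\sum_i\int\{\mathbf z_i-\bar{\mathbf z}(\beta_0,t)\}\,dM_i,\qquad-l_n''(\beta)=\sum_i\delta_iV(\beta,\tilde T_i)\succeq0.$$

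So $l_n$ is concave. Since $VS^{(0)}\preceq S^{(2)}$, we have $E\|U\|^2\le n\int\mathrm{tr}(\mu_2)h_0\,dt=O(nd)$, which gives the score bound.

We next check that $r\to0$. Put $\xi=\beta_0^T\mathbf z$. Then $P(\delta=1\mid\mathbf z)\le\min(1,He^\xi)$. Also $\xi^2\le2e^\xi$ for $\xi\ge0$, and $\xi^2e^\xi\le1$ for $\xi<0$. Since $v\mu_0\preceq\mu_2$,

$$a_1\|\beta_0\|^2\le\int\beta_0^T\mu_2\beta_0\,h_0\,dt=E(\delta\xi^2)\le2Ee^\xi+H=2\mu_0(0)+H.$$

Hence $\rho$ is bounded, and (A4) yields $k/n\to0$ and $d/n\to0$.

By (A2), $\|V(\beta,t)-v(t)\|\to0$ in probability, uniformly over $\|\beta-\beta_0\|\le r$ and $t\le t_0$. Uniformly on this ball, therefore,

$$-\frac1nl_n''(\beta)=\frac1n\sum_i\delta_iv(\tilde T_i)+o_p(1).$$

The summands are i.i.d. with mean $A$, and their squared Frobenius norms are $O(d)$. Their average thus has mean squared Frobenius distance $O(d/n)=o(1)$ from $A$. By (A3), (2.2) holds with $c_1=a_1/2$ and $c_2=2a_2$. $\square$

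### 3.2 Sparsity

**Proof of Lemma 2** Fix $\epsilon>0$, and recall that $\alpha=o(r)$. By (2.3) and Lemma 1, there are constants $K,M\ge1$ such that the following holds with probability at least $1-\epsilon$ for large $n$. The ball $B=\{\|\beta-\beta_0\|\le K\alpha\}$ contains $\hat\beta^*$, and $\|l_n'\|\le Mn\alpha$ on $B$.

On this event, suppose that $x=|\hat\beta_j^*|>0$ for some $j\notin\mathcal A$. Then $x\le K\alpha$.

Under (a), stationarity in the $j$th coordinate gives $p'(x)\le M\alpha$. Since $p'(x)$ is proportional to $(x+\tau_n^*)^{-2}$, we have $p'(x)\ge p'(\alpha)/K^2$. Thus $p'(\alpha)/\alpha\le MK^2$, which fails for large $n$.

Under (b), setting the $j$th coordinate to zero moves $\hat\beta^*$ closer to $\beta_0$, so it cannot increase $Q_n$. The mean value theorem on $B$ gives $p(x)\le M\alpha x$. Since $p(x)/x$ is proportional to $(x+\tau_n^*)^{-1}$, we have $p(x)/x\ge p(\alpha)/(K\alpha)$. Thus $p(\alpha)/\alpha^2\le MK$, which again fails for large $n$. $\square$

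## 4 Concluding Remarks

Theorem 1 bounds the criterion over all vectors with a wrong support, with a margin of $k\{1-o_p(1)\}$. It does not need the requirement $k>\log n$ of [15], and its signal condition involves $s$ instead of $d$, as in [6, 9]. The form of the SICA penalty plays no part in its proof.

The integral in (2.8) also shows that a reference estimator exists under (A1)–(A4) alone. Take $\tau_n^*=\alpha$ and $\lambda_n^*=\sqrt{dk}/n$. Concavity of $p$ on $[0,\infty)$ gives $p(\beta_{0j})-p(\beta_j)\le|\beta_j-\beta_{0j}|\,p(\rho)/\rho$ for $j\in\mathcal A$. By (A4), $L'=n\sqrt s\,p(\rho)/\rho=o(\sqrt{nd})$, so $G'=\|U\|+L'=O_p(\sqrt{nd})$. With probability tending to one, (2.2) holds and $2G'\le c_1nr$. Then

$$Q_n(\beta)-Q_n(\beta_0)\le\int_0^{\|\beta-\beta_0\|}\{G'-c_1n\min(x,r)\}\,dx<0\quad\text{whenever }\|\beta-\beta_0\|>\frac{2G'}{c_1n}.$$

So $Q_n$ attains its global maximum, and every global maximizer satisfies (2.3). Since $p(\alpha)/\alpha^2\ge\frac12\sqrt{k/d}\to\infty$, Lemma 2(b) gives (2.4), and Theorem 1 applies.
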